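# OPTIMIZATION PROBLEMS WITH CONVEX EPIGRAPHS AND UNBOUNDED DATA. EXTREMAL SHIFT WITH FEEDBACK STEPS

Claude

*Autonomous unpublished manuscript*

Kryazhimskii proved that, under continuity and compactness assumptions, the extremal shift method finds global solutions to equality-constrained problems with convex epigraphs, bounded data and a Hilbert constraint space. We choose the step and the penalty by feedback and extend this result to uniformly smooth spaces and unbounded data. Boundedness is replaced by the condition that the Lagrangian is bounded below for each multiplier in some ball. If the space is separable and this condition fails, every method that mixes approximate minimizers of Lagrangians fails on some equivalent reformulation of the problem. In a Hilbert space, with sufficiently accurate minimization, the residual and the excess of the objective fall below $\varepsilon$ after about $(\Lambda(\varepsilon)/\varepsilon)^2$ iterations, where $\Lambda$ measures the spread of nearly optimal randomized solutions. No Lagrange multiplier is needed, and in infinite dimension the leading constant is the best possible for such methods. We apply the results to a bilinear control system with an unbounded state set.

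**Keywords:** nonconvex optimization, extremal shift, unbounded domains, oracle complexity

## 1. Introduction

We study the problem

$$\text{minimize } J(x),\qquad x\in X,\qquad F(x)=0, \tag{1}$$

where $X$ is a metric space, $J\colon X\to\mathbb R$, $F\colon X\to Y$, and at least one point is feasible. Throughout, $Y$ is a uniformly smooth real Banach space. This means that its modulus of smoothness

$$\rho(t)=\sup\big\{\tfrac12(|w+h|+|w-h|)-1:\ |w|=1,\ |h|\le t\big\}$$

is $o(t)$ as $t\to0$. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are examples. The optimal value and the solution set of (1) are denoted by $J^0$ and $X^0$. The *epigraph*, the Lagrangian and the dual function are

$$E=\{(F(x),y):\ x\in X,\ y\ge J(x)\},$$

$$L(x,\lambda)=J(x)+\langle\lambda,F(x)\rangle,\qquad d(\lambda)=\inf_{x\in X}L(x,\lambda)\qquad(\lambda\in Y^*).$$

Three assumptions are in force everywhere:

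(i) $J$ is lower semicontinuous;

(ii) $F$ is continuous when $Y$ carries the weak topology;

(iii) every sequence $(x_k)$ with $|F(x_k)|\to0$ and $\sup_kJ(x_k)<\infty$ has an accumulation point.

The extremal shift method of Kryazhimskii (2001) repeatedly minimizes $L(\cdot,\lambda)$, with $\lambda$ proportional to the current residual, and averages the results with prescribed weights. The convexity of $E$ turns each average into a point $x_k\in X$. Theorem 7 of that paper states that $\operatorname{dist}(x_k,X^0)\to0$ and $J(x_k)\to J^0$. It requires $F$ and $J$ to be bounded, $Y$ to be a separable Hilbert space, and (iii) to hold without the restriction on $J(x_k)$. It gives no rate. The approach grew out of constraint aggregation (Ermoliev *et al.*, 1997) and was continued by Kryazhimskii and Osipov (2004).

For convex problems, closely related iterations are now known as conditional gradient methods for constrained programs. They attain the rate $O(k^{-1/2})$ when the domain is bounded and a Lagrange multiplier exists (Yurtsever *et al.*, 2018; 2019; Lan *et al.*, 2021), and this rate is still the benchmark in (Wang *et al.*, 2026). Cheng *et al.* (2022) remove the dependence on the multiplier, using $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations on a compact domain. The constants in these bounds grow with the size of the domain. Dubois-Taine and d'Aspremont (2024) treat nonconvex separable problems whose optimal dual value is known. Yurtsever *et al.* (2015) admit unbounded domains, but assume a multiplier and a global Hölder condition on the subgradients of $d$. Under those stronger assumptions their accelerated method can be faster than ours.

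We replace the boundedness of $F$ and $J$ by the following condition:

(iv) $d(\lambda)>-\infty$ for every $\lambda$ in some open ball of $Y^*$.

The ball need not be known. We do not assume that $d$ attains its supremum or is finite outside the ball, and we use no error bound.

In Section 2 we introduce the spread function $\Lambda$ and show that it is finite exactly when (iv) holds. In Section 3 we describe the feedback rule and estimate its error through $\Lambda$. Section 4 contains the main result, Theorem 3: if $E$ is convex and (iv) holds, the method converges to $X^0$. In a Hilbert space, with sufficiently accurate minimization, its rate is $O(k^{-1/2})$, with no logarithm and no multiplier. We also show that no prescribed steps work in this generality, and that the convexity of $E$ can be dropped when $\Lambda(\varepsilon)\to0$ as $\varepsilon\to0$.

In Section 5 we consider arbitrary methods, possibly randomized, that mix approximate minimizers of Lagrangians. We explain in what sense (iv) is necessary for them when $Y$ is separable, and we prove a matching lower bound in infinite-dimensional Hilbert space. Section 6 treats a bilinear control system.

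Two ingredients of the method are borrowed. Extending a vector $w$ to $(w,-\langle\lambda,w\rangle)$ is the conic lifting of Abernethy *et al.* (2011). Our recursion is close to the conic Blackwell algorithm of Grand-Clément and Kroer (2021), which works with bounded decision sets; see also (Dadush *et al.*, 2022). Dividing each vector by its own length is familiar from normalized subgradient methods (Shor, 1985; Grimmer, 2019) and from width-independent packing algorithms (Garg and Könemann, 2007). The new step is Lemma 4, which bounds the total weight from below through the spread of the current mixture.

## 2. Randomization. The Spread Function

A *mixture* is a finitely supported probability measure $\mu$ on $X$. We identify points with unit masses and write $F(\mu)=\int F\,d\mu$ and $J(\mu)=\int J\,d\mu$. The *extended problem* is (1) with points replaced by mixtures. If $E$ is convex, then $(F(\mu),J(\mu))\in E$, so the set

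$$r(\mu)=\{x\in X:\ F(x)=F(\mu),\ J(x)\le J(\mu)\}$$

is nonempty. Convexity is not assumed in the rest of this section or in Section 3.

The first lemma adapts the argument of (Kryazhimskii, 2001, Lemma 9) to assumption (iii).

**Lemma 1.** *The value $J^0$ is finite and $X^0\ne\emptyset$. If $|F(x_k)|\to0$, then $\liminf J(x_k)\ge J^0$. If also $\limsup J(x_k)\le J^0$, then $\operatorname{dist}(x_k,X^0)\to0$.*

*Proof.* Suppose that $|F(x_k)|\to0$ and $J(x_k)\to j\in[-\infty,\infty)$. By (i)–(iii), the sequence has an accumulation point $x$ with $F(x)=0$ and $J(x)\le j$. Hence $j$ is finite and $j\ge J^0$, and $x\in X^0$ if $j=J^0$. Applied to a minimizing sequence of feasible points, this proves the first assertion. Applied to subsequences, it proves the other two. ■

In particular, for every $\eta>0$ there is a $\beta>0$ such that

$$|F(x)|\le\beta\quad\Longrightarrow\quad J(x)\ge J^0-\eta. \tag{2}$$

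Write $t_+=\max\{t,0\}$. We define the *error* and the *spread* of a mixture by

$$\Delta(\mu)=\Big(|F(\mu)|^2+(J(\mu)-J^0)_+^2\Big)^{1/2},$$

$$s(\mu)=\int_X\Big(|F(x)|+2(J^0-J(x))_+\Big)\,\mu(dx).$$

The *spread function* of problem (1) and its limit at zero are

$$\Lambda(\varepsilon)=\sup\{s(\mu):\ \Delta(\mu)\le\varepsilon\}\quad(\varepsilon>0),\qquad \Lambda_0=\lim_{\varepsilon\downarrow0}\Lambda(\varepsilon).$$

The function $\Lambda$ is nondecreasing, with values in $[0,\infty]$.

**Lemma 2.** *For every mixture $\mu$ and every $\varepsilon>0$,*

$$s(\mu)\le\Lambda(\varepsilon)\max\{1,\Delta(\mu)/\varepsilon\}. \tag{3}$$

*Proof.* Only the case $\Delta(\mu)>\varepsilon$ needs an argument. Put $t=\varepsilon/\Delta(\mu)$, and mix $\mu$ and a point of $X^0$ with weights $t$ and $1-t$. The result has error $\varepsilon$ and spread $ts(\mu)$. ■

**Theorem 1.** *The following statements are equivalent:*

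(a) *condition (iv) holds;*

(b) *there are $\bar\lambda\in Y^*$, $\alpha>0$ and $\gamma\in\mathbb R$ such that $L(x,\bar\lambda)\ge\alpha|F(x)|-\gamma$ for all $x\in X$;*

(c) *$\Lambda(\varepsilon)$ is finite for some, and hence for every, $\varepsilon>0$.*

*Proof.* The two forms of (c) agree by (3).

The sets $\{d\ge-n\}$, $n=1,2,\dots$, are closed. Under (a), Baire's theorem shows that one of them contains a closed ball, with center $\bar\lambda$ and radius $\alpha$, say. Minimizing $L(x,\cdot)$ over this ball gives (b). Conversely, (b) implies $d\ge-\gamma$ on that ball.

Assume (b), and let $\Delta(\mu)\le\varepsilon$. Integration gives

$$\alpha\int|F|\,d\mu\le\gamma+J^0+(1+|\bar\lambda|)\varepsilon.$$

Moreover, $(J^0-J(x))_+\le|J^0+\gamma|+|\bar\lambda|\,|F(x)|$ for all $x$. Together these inequalities prove (c).

Assume (c), and put $K=\Lambda(1)$. By (3), the convex set of all triples $(F(\mu),J(\mu)-J^0,s(\mu))$ does not meet the open convex set

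$$\{(w,t,p)\in Y\times\mathbb R\times\mathbb R:\ p>K(1+|w|+t_+)\}.$$

Separate the two sets by a closed hyperplane. The second set projects onto $Y\times\mathbb R$, so the hyperplane is the graph of an affine function $\langle\lambda,w\rangle+ct+\gamma'$. This function does not exceed $K(1+|w|+t_+)$, and letting $t\to-\infty$ shows that $c\ge0$. For unit masses the separation gives

$$|F(x)|+2(J^0-J(x))\le\langle\lambda,F(x)\rangle+c(J(x)-J^0)+\gamma'.$$

Thus (b) holds with $\bar\lambda=\lambda/(c+2)$ and $\alpha=1/(c+2)$. ■

**Remark 1.** For bounded data, $\Lambda(\varepsilon)\le\sup|F|+2(J^0-\inf J)$, but the spread may be much smaller. For example, suppose that $L(x,\lambda^0)\ge J^0+\kappa|F(x)|^2$ for all $x$, where $\kappa>0$. Then $(J^0-J(x))_+\le|\lambda^0|\,|F(x)|$, and the Cauchy–Schwarz inequality gives

$$\Lambda(\varepsilon)\le(1+2|\lambda^0|)\sqrt{(1+|\lambda^0|)\varepsilon/\kappa},$$

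however large $F(X)$ is.

## 3. Solution Method for the Extended Problem

The auxiliary problems may be unbounded below, so we use the usual extended notion of approximate minimization. For $\sigma>0$, a point $v$ is a *$\sigma$-minimizer* of a function $\psi$ if

$$\psi(v)\le\max\{\inf\psi+\sigma,\ -1/\sigma\}.$$

Such points always exist. A $0$-minimizer is an exact minimizer, and we admit $\sigma=0$ when one exists.

Let $D\colon Y\to Y^*$ be the duality map, defined by $\langle Dw,w\rangle=|w|^2=|Dw|^2$. In a Hilbert space it is the identity. We give $Y\times\mathbb R$ the norm $|(w,t)|=(|w|^2+t^2)^{1/2}$.

Fix tolerances $\sigma_1,\sigma_2,\ldots\ge0$, and start from

$$W_0=0\in Y,\qquad C_0=1/2,\qquad A_0=0.$$

For $k=0,1,\dots$, put

$$\lambda_k=DW_k/C_k \tag{4}$$

and let $v_{k+1}$ be any $\sigma_{k+1}$-minimizer of $L(\cdot,\lambda_k)$. Compute

$$y_{k+1}=-\langle\lambda_k,F(v_{k+1})\rangle,\qquad a_{k+1}=\frac1{|(F(v_{k+1}),y_{k+1})|+\sigma_{k+1}}, \tag{5}$$

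$$W_{k+1}=W_k+a_{k+1}F(v_{k+1}),\qquad C_{k+1}=\max\Big\{C_k+a_{k+1}y_{k+1},\ \frac1{k+3}\Big\}, \tag{6}$$

and $A_{k+1}=A_k+a_{k+1}$. For $k\ge1$, let $\mu_k$ be the mixture of $v_1,\dots,v_k$ with weights $a_i/A_k$. We call $(\mu_k)$ a *feedback extremal shift sequence*.

If the denominator in (5) vanishes, then $F(v_{k+1})=0$ and $J(v_{k+1})=d(\lambda_k)\le J^0$. The method then stops at a solution, and we leave this case aside.

**Remark 2.** With $\delta_{k+1}=a_{k+1}/A_{k+1}$, we have for $k\ge1$

$$F(\mu_{k+1})=(1-\delta_{k+1})F(\mu_k)+\delta_{k+1}F(v_{k+1}),\qquad \lambda_k=\frac{A_k}{C_k}\,DF(\mu_k).$$

In a Hilbert space this is the iteration of Kryazhimskii (2001), with one auxiliary minimization per step. Only the choice of the step and the penalty has changed. The rule (4)–(6) uses no constant of the problem, and it does not use the values $J(v_k)$.

**Theorem 2.** *Let (iv) hold and let $(\mu_k)$ be a feedback extremal shift sequence.*

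(a) *If $\sigma_k\to0$, then $\Delta(\mu_k)\to0$.*

(b) *If $k\sigma_k\to0$ and $\rho(t)\le\gamma t^q$ for all $t>0$, where $1<q\le2$, then $\Delta(\mu_k)=O(k^{1/q-1})$.*

(c) *If $Y$ is a Hilbert space and $k\sigma_k\to0$, then*

$$\limsup_{k\to\infty}\sqrt k\,\Delta(\mu_k)\le\Lambda_0. \tag{7}$$

(d) *Let $Y$ be a Hilbert space, $\varepsilon>0$ and $0\le\theta<1$. If $\sigma_i\le\theta\varepsilon$ and $\sigma_i|J^0|\le1$ for all $i$, then $\Delta(\mu_k)\le\varepsilon$ whenever*

$$k\ge1+\frac1{(1-\theta)^2}\Big(\frac{\Lambda(\varepsilon)}{\varepsilon}+3\Big)^2. \tag{8}$$

The proof rests on two lemmas, neither of which needs (iv). Put $R_k=|(W_k,C_k)|$.

**Lemma 3.** *We have $R_k=o(k)$. If $\rho(t)\le\gamma t^q$ with $1<q\le2$, then $R_k=O(k^{1/q})$. If $Y$ is a Hilbert space, then $R_k^2\le k+1$.*

*Proof.* Let $h=a_{k+1}F(v_{k+1})$ and $t=a_{k+1}y_{k+1}$. By (4) and (5),

$$|h|^2+t^2\le1,\qquad \langle DW_k,h\rangle+C_kt=0. \tag{9}$$

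By (6),

$$R_{k+1}^2\le|W_k+h|^2+(C_k+t)^2+(k+3)^{-2}. \tag{10}$$

In a Hilbert space, (9) and (10) give $R_{k+1}^2\le R_k^2+1+(k+3)^{-2}$. Since $R_0^2+\sum_{j\ge3}j^{-2}<1$, the last assertion follows.

In the general case, let $w\ne0$ and $b=|w+h|-|w|$. The definition of $\rho$ and the inequality $|w-h|\ge|w|-\langle Dw,h\rangle/|w|$ imply

$$b\le\langle Dw,h\rangle/|w|+2|w|\rho(1/|w|).$$

Since $|b|\le|h|$, we obtain

$$|w+h|^2=|w|^2+2|w|b+b^2\le|w|^2+2\langle Dw,h\rangle+|h|^2+\omega(|w|),$$

where $\omega(p)=4p^2\rho(1/p)$. With $\omega(0)=0$ this also holds for $w=0$. Summing (10) and using (9), we find that $M_k=\max_{i\le k}R_i$ satisfies

$$M_k^2\le1+k+k\sup_{0\le p\le M_k}\omega(p).$$

We have $\rho(t)\le t$, and $\rho(t)/t\to0$ as $t\to0$. Hence for each $\eta>0$ there is a constant $K_\eta$ with $\omega(p)\le\eta p+K_\eta$ for all $p\ge0$. It follows that $\limsup M_k/k\le\eta$, which proves the first assertion. If $\rho(t)\le\gamma t^q$, then $M_k^2\le1+k+4\gamma kM_k^{2-q}$, which proves the second. ■

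Put $\sigma_i'=\max\{\sigma_i,-1/\sigma_i-J^0\}$, with $\sigma_i'=0$ if $\sigma_i=0$. Then $\sigma_i'=\sigma_i$ whenever $\sigma_i|J^0|\le1$. Let

$$\bar\sigma_k=\frac1{A_k}\sum_{i=1}^ka_i\sigma_i'.$$

The next lemma takes over the role of the bounds on $F$ and $J$.

**Lemma 4.** *For every $k\ge1$,*

$$\Delta(\mu_k)\le R_k/A_k+\bar\sigma_k, \tag{11}$$

$$k\le R_k+A_k\big(s(\mu_k)+3\bar\sigma_k\big). \tag{12}$$

*Proof.* Since $d\le J^0$, we have $L(v_i,\lambda_{i-1})\le J^0+\sigma_i'$, that is,

$$J(v_i)-J^0\le y_i+\sigma_i'. \tag{13}$$

By (6),

$$\sum_{i=1}^ka_iy_i\le C_k. \tag{14}$$

Therefore $J(\mu_k)-J^0\le C_k/A_k+\bar\sigma_k$. Together with $F(\mu_k)=W_k/A_k$, this gives (11).

Inequality (13) also shows that

$$|y_i|=y_i+2(-y_i)_+\le y_i+2(J^0-J(v_i))_++2\sigma_i'.$$

By the definition of $a_i$,

$$1\le a_i\big(|F(v_i)|+|y_i|+\sigma_i\big)\le a_iy_i+a_i\big(|F(v_i)|+2(J^0-J(v_i))_++3\sigma_i'\big).$$

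Summing over $i\le k$ and using (14), we obtain (12). ■

*Proof of Theorem 2.* (a) By Theorem 1, $K=\Lambda(1)$ is finite. From (3) and (11),

$$A_ks(\mu_k)\le K(A_k+R_k+A_k\bar\sigma_k).$$

Substitution in (12) gives

$$k\le(1+K)R_k+A_k\big(K+(K+3)\sup_i\sigma_i'\big).$$

The supremum is finite and $R_k=o(k)$. Hence there is a $c>0$ such that

$$A_k\ge ck\quad\text{for all large }k. \tag{15}$$

Choose $m_0$ so that $\sigma_i'=\sigma_i$ for $i>m_0$, and put $N_0=\sum_{i\le m_0}a_i\sigma_i'$. Since $a_i\sigma_i\le1$, every $m\ge m_0$ satisfies

$$\bar\sigma_k\le\frac{N_0+m}{A_k}+\sup_{i>m}\sigma_i. \tag{16}$$

Letting $k\to\infty$ and then $m\to\infty$, we get $\bar\sigma_k\to0$. Now (a) follows from (11), (15) and Lemma 3.

(b) Take $m=\lceil\beta\sqrt k\rceil$ in (16), with $\beta>0$. Since $i\sigma_i\to0$, we get $\limsup\sqrt k\,\bar\sigma_k\le\beta/c$. As $\beta$ is arbitrary, $\bar\sigma_k=o(k^{-1/2})$. It remains to apply (11), (15) and Lemma 3.

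(c) For large $k$, inequalities (11) and (12) yield

$$\Delta(\mu_k)\le\bar\sigma_k+\frac{R_k}{k-R_k}\big(s(\mu_k)+3\bar\sigma_k\big).$$

Here $R_k\le\sqrt{k+1}$ and $\bar\sigma_k=o(k^{-1/2})$. By (a), $\limsup s(\mu_k)\le\Lambda_0$. This proves (7).

(d) Suppose that $e=\Delta(\mu_k)>\varepsilon$, and put $Q=\Lambda(\varepsilon)/\varepsilon$. Then $\bar\sigma_k\le\theta e$, and $s(\mu_k)\le Qe$ by (3). Inequality (11) gives $A_ke\le R_k/(1-\theta)$. By (12),

$$k\le R_k\Big(1+\frac{Q+3\theta}{1-\theta}\Big)\le\sqrt{k+1}\;\frac{Q+3}{1-\theta}.$$

Since $k^2/(k+1)>k-1$, this contradicts (8). ■

## 4. Solution Method for the Original Problem

We now pass from mixtures to points of $X$.

**Theorem 3.** *Let $Y$ be uniformly smooth, let (i)–(iv) hold, and let the epigraph $E$ be convex. Let $(\mu_k)$ be a feedback extremal shift sequence, and choose any $x_k\in r(\mu_k)$. If $\sigma_k\to0$, then*

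$$\operatorname{dist}(x_k,X^0)\to0,\qquad J(x_k)\to J^0,\qquad J(\mu_k)\to J^0.$$

*Under their respective assumptions, statements (b)–(d) of Theorem 2 hold with $\Delta(\mu_k)$ replaced by*

$$\Delta(x_k)=\big(|F(x_k)|^2+(J(x_k)-J^0)_+^2\big)^{1/2}.$$

*Proof.* The definition of $r(\mu_k)$ gives $\Delta(x_k)\le\Delta(\mu_k)$, which proves the last statement. If $\sigma_k\to0$, Theorem 2(a) gives $|F(x_k)|\to0$ and

$$\limsup J(x_k)\le\limsup J(\mu_k)\le J^0.$$

Lemma 1 and the inequality $J(x_k)\le J(\mu_k)$ give the three limits. ■

**Remark 3.** Every problem covered by (Kryazhimskii, 2001, Theorem 7) satisfies these assumptions. The accuracy required there, expressed in terms of the Lagrangian, is also $\sigma_k\to0$.

Our rates concern the residual and the excess of the objective. If a multiplier $\lambda^0$ with $d(\lambda^0)=J^0$ exists, then $J(x_k)\ge J^0-|\lambda^0|\,|F(x_k)|$, so the same orders hold for $|J(x_k)-J^0|$. We claim no rate for $\operatorname{dist}(x_k,X^0)$.

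**Remark 4.** Feedback cannot be replaced by prescribed parameters. Fix any $\delta_k\in(0,1)$ and $\gamma_k>0$. Consider the iteration in which $F_0=F(v_0)$, the point $v_{k+1}$ minimizes $L(\cdot,\gamma_kF_k)$, and

$$F_{k+1}=(1-\delta_{k+1})F_k+\delta_{k+1}F(v_{k+1}).$$

Put $b_k=(k+1)(1+1/\gamma_k)$. Choose an odd increasing homeomorphism $\varphi$ of $\mathbb R$ such that

$$\delta_{k+1}\varphi(\lambda)\ge\lambda/\gamma_k+b_{k+1}\qquad(\lambda\ge k+1,\ k=0,1,\dots).$$

This is possible because only finitely many of the requirements concern any bounded interval. Let $X=Y=\mathbb R$, $F(x)=x$ and $J(x)=\int_0^x\varphi^{-1}(t)\,dt$. Then (i)–(iv) hold, $E$ is convex, and $L(\cdot,\lambda)$ has the unique minimizer $-\varphi(\lambda)$. If $|F_k|\ge b_k$, then

$$|F_{k+1}|\ge\delta_{k+1}\varphi(\gamma_k|F_k|)-|F_k|\ge b_{k+1}.$$

Thus the iteration started at $v_0=b_0$ diverges.

Finding a point of $r(\mu_k)$ may be difficult. When $\Lambda_0=0$, neither this operation nor the convexity of $E$ is needed.

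**Theorem 4.** *Let $\Lambda_0=0$ and $\sigma_k\to0$; the epigraph may be nonconvex. Let $i(k)$ be an index of the largest of the weights $a_1,\dots,a_k$. Then $\operatorname{dist}(v_{i(k)},X^0)\to0$ and $J(v_{i(k)})\to J^0$.*

*Proof.* Condition (iv) holds by Theorem 1. By Theorem 2(a) and its proof, $s(\mu_k)\to0$ and $\bar\sigma_k\to0$. Then (12) and Lemma 3 give $a_{i(k)}\ge A_k/k\to\infty$. In particular $i(k)\to\infty$, so $\sigma'_{i(k)}=\sigma_{i(k)}$ for large $k$. For such $k$, (5) and (13) give $\Delta(v_{i(k)})\le1/a_{i(k)}$. Lemma 1 completes the proof. ■

## 5. General Methods. Sharpness of the Results

In this section a *method* is a procedure of the following kind. At each step it makes a query $(\lambda,c,\sigma)$ with $\lambda\in Y^*$, $c\ge0$ and $\sigma>0$. The *answer* is some $\sigma$-minimizer $v$ of $cJ+\langle\lambda,F\rangle$, and the method observes $F(v)$ and $J(v)$. Each query is a measurable function of the earlier observations and, possibly, of a random seed. The outputs are mixtures of the answers received. Memory and computation are unrestricted. With positive tolerances, both the original extremal shift method and ours are of this kind.

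We first examine condition (iv). For $\xi\in Y^*$, consider the problem

$$\text{minimize } J_\xi(x,t)=J(x)+\langle\xi,F(x)\rangle+t,\qquad (x,t)\in X\times[0,2],\qquad F(x)=0, \tag{17}$$

with the sum metric on its domain. It is equivalent to (1): its optimal value is $J^0$ and its solution set is $X^0\times\{0\}$. It inherits (i)–(iii), its epigraph is a linear image of $E$, and its dual function is $d(\xi+\cdot)$. Consequently, if $E$ is convex and (iv) holds, Theorem 3 applies to (17) for every $\xi$. The next theorem is the converse.

**Theorem 5.** *Let $Y$ be separable, let $E$ be convex, and let (iv) fail. For every method there are $\xi\in Y^*$, $\varepsilon_0>0$ and a choice of answers for problem (17) such that the following holds with probability one. Every mixture $\mu$ of the answers has $\Delta(\mu)\ge\varepsilon_0$, and $r(\mu)$ contains a point at distance at least $1$ from the solution set.*

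We use two published facts. A Borel subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. A countable union of Haar null sets is Haar null (Christensen, 1972). In a separable superreflexive space, every closed convex set with empty interior is Haar null (Matoušková, 1997).

*Proof.* The space $Y^*$ is separable and uniformly convex, hence superreflexive. The sets $\{d\ge-n\}$ are closed and convex, and their interiors are empty because (iv) fails. Thus there is a Borel probability measure $\pi$ on $Y^*$ such that

$$\pi\{\xi:\ d(\xi+\lambda)>-\infty\}=0\qquad\text{for every }\lambda\in Y^*. \tag{18}$$

Choose and enumerate a countable set $X_1\subset X$ whose image under $(F,J)$ is dense in the image of $X$. Given $\xi$, call a query *blind* if $c=0$, or if $c>0$ and $d(\xi+\lambda/c)=-\infty$. For a blind query, density provides an $x\in X_1$ such that $(x,t)$ is a valid answer for all $t\in[0,2]$. We return the first such $x$, together with the $t\in[1,2)$ that makes $J_\xi(x,t)$ an integer. Other queries receive arbitrary valid answers.

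The observations produced by blind queries lie in the countable set $F(X_1)\times\mathbb Z$, which does not depend on $\xi$. Fix the seed. Finite strings of such observations lead to only countably many queries. By (18), for $\pi$-almost every $\xi$ all these queries are blind. For such $\xi$, induction shows that every query of the actual run is blind. By Fubini's theorem, there is a $\xi$ for which this happens for almost every seed. All answers then have $t\ge1$.

Let $\mu$ be a mixture of these answers. Let $\mu'$ be its marginal on $X$, let $\bar t\ge1$ be the mean of $t$, and take $x\in r(\mu')$. Then $(x,\bar t)\in r(\mu)$, which proves the second assertion.

Choose $\beta$ as in (2) for $\eta=1/2$, and decrease it so that $\beta|\xi|\le1/4$. If $|F(\mu)|\le\beta$, then

$$J_\xi(\mu)\ge J(x)-1/4+1\ge J^0+1/4.$$

Hence $\Delta(\mu)\ge\min\{\beta,1/4\}$ in all cases. ■

**Remark 5.** For a convex epigraph and a separable Hilbert space $Y$, Theorems 3 and 5 leave two possibilities. Either the feedback method, with tolerances $o(1/k)$, solves every problem (17) at the rate $O(k^{-1/2})$, or no method is guaranteed to converge on all of them.

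We turn to the estimate (8). The construction below is the classical one with orthogonal answers (Nemirovsky and Yudin, 1983; Jaggi, 2013), fitted to a given spread function.

**Theorem 6.** *Let $Y$ be an infinite-dimensional Hilbert space, and let $\bar\Lambda\colon[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Let $\varepsilon>0$, and let $N$ be a positive integer with $N<(\bar\Lambda(\varepsilon)/\varepsilon)^2$. For every method there is a problem (1) with a compact domain, bounded continuous data, a convex epigraph and $\Lambda\le\bar\Lambda$, for which the following holds under a suitable choice of answers. With probability at least $1/2$, every mixture of the first $N$ answers has error greater than $\varepsilon$.*

*Proof.* Put $b=\bar\Lambda(\varepsilon)$. We select distinct vectors $e_1,\dots,e_N$ from a fixed infinite orthonormal sequence and set

$$X=\operatorname{conv}\{0,be_1,\dots,be_N\},\qquad F(x)=x,\qquad J=0.$$

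Consider a simulated run in which the $k$-th query $(\lambda_k,c_k,\sigma_k)$ is answered by the first minimizer of $\langle\lambda_k,\cdot\rangle$ among $be_1,\dots,be_k$. The law of the first $k$ queries depends only on $e_1,\dots,e_{k-1}$. An orthonormal sequence tends weakly to zero, so we can choose $e_k$ such that

$$|\langle\lambda_i,be_k\rangle|\le\sigma_i/2\qquad(i=1,\dots,k)$$

with probability at least $1-2^{-k-1}$. With probability at least $1/2$, these inequalities hold for all $k\le N$.

On that event, the value of $\langle\lambda_k,\cdot\rangle$ at the $k$-th answer is at most $\sigma_k/2$. Its values at $0,be_{k+1},\dots,be_N$ are at least $-\sigma_k/2$. Hence all simulated answers are valid. In the actual run we give the simulated answer when it is valid, and an exact minimizer otherwise. On the event above, every mixture of answers has residual at least $b/\sqrt N>\varepsilon$.

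It remains to bound the spread. For $x\in X$ we have $|x|\le b$ and $|x|\le\langle e_1+\dots+e_N,x\rangle$. Therefore $\Lambda(t)\le\min\{b,\sqrt N\,t\}$. For $t\ge\varepsilon$ this is at most $\bar\Lambda(t)$ by monotonicity. For $t\le\varepsilon$, concavity gives $\sqrt N\,t\le t\bar\Lambda(\varepsilon)/\varepsilon\le\bar\Lambda(t)$. ■

**Remark 6.** Every finite spread function is concave, since $s$ is affine and $\Delta$ is convex in $\mu$. On the class of problems with $\Lambda\le\bar\Lambda$, the ratio of the upper bound (8) to the lower bound of Theorem 6 tends to $1$ as $\theta\to0$ and $\bar\Lambda(\varepsilon)/\varepsilon\to\infty$. The method achieves this without knowing $\bar\Lambda$.

## 6. Application to Optimal Control (a Bilinear System)

We return to the system studied in (Kryazhimskii, 2001, Section 6):

$$\dot z=f(t,u,z)=B_0(t)z+B_1(t)(u\circ z),\qquad z(0)=\bar z,\qquad t\in[0,T].$$

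Here $u\circ z$ is the coordinatewise product in $\mathbb R^n$, and the matrices $B_0,B_1$ are bounded and measurable. The constraints are $u(t)\in U$ and $z(t)\in Z$. The set $U$ is a product of compact intervals, and $Z\subset(0,\infty)^n$ is closed in $\mathbb R^n$ and convex. We do not require $Z$ to be bounded. The cost is

$$J(u,z)=\int_0^T\sum_{i=1}^n\big[c_i(t)u_i(t)^2+h_i(t,z_i(t))\big]\,dt.$$

We assume that an admissible process with finite cost exists. Let $m_i=\max_{u\in U}|u_i|$, and let $I_i$ be the projection of $Z$ onto the $i$-th axis.

**Condition 1.** The functions $c_i$ are bounded and measurable. The functions $h_i(t,p)$ are measurable in $t$ and twice continuously differentiable in $p$ on an open interval containing $I_i$. There are $\kappa\ge0$, $\alpha>0$ and $\gamma\in\mathbb R$ such that, for all $t$,

$$c_i(t)\ge\kappa,\qquad \frac{\partial^2h_i}{\partial p^2}(t,p)\ge\frac{2c_i(t)m_i^2}{p^2}+\kappa\qquad(p\in I_i), \tag{19}$$

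$$\sum_{i=1}^nh_i(t,z_i)\ge\alpha|z|^2-\gamma\qquad(z\in Z). \tag{20}$$

With $\kappa=0$, inequality (19) is the convexity condition of the cited paper. Inequality (20) holds automatically there, because $Z$ and the $h_i$ are bounded.

Let $Y=L^2([0,T],\mathbb R^n)$, with norm $\|\cdot\|$. Let $X$ consist of the pairs $(u,z)\in Y\times Y$ that take values in $U\times Z$ almost everywhere and have finite cost. We metrize $X$ by the weak topology on the bounded set of controls and the norm topology on states. Put

$$F(u,z)(t)=z(t)-\bar z-\int_0^tf(s,u(s),z(s))\,ds.$$

Then $X^0$ is the set of optimal processes. Minimizing $L(\cdot,\lambda)$ amounts to minimizing

$$\sum_i\big[c_i(t)u_i^2+h_i(t,z_i)\big]+\langle\lambda(t),z\rangle-\Big\langle\int_t^T\lambda(s)\,ds,\ f(t,u,z)\Big\rangle$$

over $U\times Z$, separately for each $t$. Following the cited paper, we associate with a mixture $\mu$ the pair $x_\mu=(u_\mu,z_\mu)$ defined by

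$$z_\mu=\int z\,d\mu,\qquad u_\mu\circ z_\mu=\int u\circ z\,d\mu.$$

**Theorem 7.** *Let Condition 1 hold, let $(\mu_k)$ be a feedback extremal shift sequence with $k\sigma_k\to0$, and let $x_k=x_{\mu_k}$. Then $\operatorname{dist}(x_k,X^0)\to0$, $J(x_k)\to J^0$, and*

$$\|F(x_k)\|+(J(x_k)-J^0)_+=O(k^{-1/2}).$$

*If $\kappa>0$, the right-hand side can be replaced by $o(k^{-1/2})$, and the points $v_{i(k)}$ of Theorem 4 also converge to $X^0$.*

*Proof.* The control part of $J$ is convex and continuous in $L^2$, hence weakly lower semicontinuous. The state part is lower semicontinuous by Fatou's lemma. This gives (i).

If $u_k\to u$ weakly and $z_k\to z$ strongly, then $u_k\circ z_k\to u\circ z$ weakly, because the controls are uniformly bounded. This gives (ii).

Suppose that $F(u_k,z_k)\to0$ and the costs are bounded above. By (20), $(z_k)$ is bounded in $L^2$. Integration is a compact operator on $L^2$, so the formula for $F$ shows that a subsequence of $(z_k)$ converges strongly. Along a further subsequence, $(u_k)$ converges weakly. The limit takes values in $U\times Z$, and its cost is finite by lower semicontinuity. This gives (iii).

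Condition (iv) follows from (20) and the estimate $\|F(u,z)\|\le K(1+\|z\|)$. Here and below, $K$ denotes a constant depending only on the problem.

Next, consider $l(p,q)=c_i(t)q^2/p^2+h_i(t,p)$ on the convex set $\{p\in I_i,\ |q|\le m_ip\}$. With $u=q/p$, its second differential is

$$\frac{2c_i(t)}{p^2}(dq-2u\,dp)^2+\Big(\frac{\partial^2h_i}{\partial p^2}-\frac{2c_i(t)u^2}{p^2}\Big)dp^2.$$

By (19), $l-\kappa p^2/2$ is convex. Each coordinate of $u_\mu(t)$ is a weighted mean of admissible values, and $F$ is affine in $(z,u\circ z)$. Hence $x_\mu\in X$ and

$$F(x_\mu)=F(\mu),\qquad J(x_\mu)+\frac\kappa2\int\|z-z_\mu\|^2\,d\mu\le J(\mu). \tag{21}$$

Thus $E$ is convex and $x_\mu\in r(\mu)$. Theorem 3 proves the first part.

Now let $\kappa>0$. By (7) and Theorem 4, it suffices to show that $\Lambda_0=0$. Let $\mu$ run through any sequence of mixtures with $\Delta(\mu)\to0$. By (21) and Lemma 1, both $J(x_\mu)$ and $J(\mu)$ tend to $J^0$. Hence $\int\|z-z_\mu\|^2d\mu\to0$, and the norms $\|z_\mu\|$ are bounded by (20).

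Put $\bar u=\int u\,d\mu$ and $x'=(\bar u,z_\mu)$. The map $F(\cdot,z_\mu)$ is affine, and the $h_i(t,\cdot)$ are convex on $I_i$. Therefore $x'\in X$ and

$$\|F(x')-F(\mu)\|\le K\int\|z-z_\mu\|\,d\mu,\qquad J(x')+\kappa\int\|u-\bar u\|^2\,d\mu\le J(\mu).$$

It follows that $F(x')\to0$. Lemma 1 then gives $\int\|u-\bar u\|^2d\mu\to0$. By the Cauchy–Schwarz inequality,

$$\|F(u,z)-F(x')\|\le K\big(\|z-z_\mu\|+\|u-\bar u\|\,\|z_\mu\|\big),$$

so $\int\|F\|\,d\mu\to0$. Finally, $J$ is bounded below by (20). Together with (2) and Markov's inequality, this gives $\int(J^0-J)_+\,d\mu\to0$. Hence $s(\mu)\to0$, and $\Lambda_0=0$. ■
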